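\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathfrak d}
\newcommand{\bv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Large-population limit of controlled backward stochastic differential equations: the appearance of a public signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We identify the limit of the centralized control problem for $N$ interacting backward stochastic differential equations (BSDEs), without convexity assumptions. The driver is Lipschitz, the costs are locally Lipschitz with quadratic growth, and the control set is compact. The data depend on the martingale integrands only through their diagonal entries. The optimal costs converge to the value of a mean-field BSDE problem whose controls observe an additional common Brownian motion, although the model has no common noise. The rate is algebraic when the terminal value is a Lipschitz function of finitely many values of the noise. The classical mean-field problem, with an initial label for each agent, is the limit of the decentralized problems, and its value can be strictly larger. For penalized forward versions of the two problems, the values agree at all initial pairs if and only if the classical value is convex in the state. For unconstrained indefinite linear quadratic problems with uniformly convex mean-field cost, a sign condition on two Riccati solutions is necessary and sufficient for uniform convexity in large populations, with a constant independent of $N$.
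\end{abstract}

\end{frontmatter}

\section{Introduction}
Mean-field control problems are studied because they should describe a planner who steers many weakly interacting agents. For forward systems this has been justified in great generality. Lacker \cite{Lacker} showed, without convexity, that the optimal $N$-agent costs converge to the value of the McKean--Vlasov problem. Common noise and interaction through the controls were added in \cite{DPT} and \cite{Djete}. Algebraic rates for nonconvex costs were obtained in \cite{CDJS}, and optimal rates in \cite{Munoz}. For indefinite linear quadratic (LQ) models we refer to \cite{HY,WZsocial}.

When each agent must meet a random target at the terminal time, the state equation is a backward stochastic differential equation (BSDE). Without control, interacting BSDEs converge to a mean-field BSDE \cite{BDLP,LT}. LQ control of a BSDE goes back to Lim and Zhou \cite{LZ}, and the mean-field version was solved in \cite{LSX}. For LQ teams of backward or forward-backward agents, decentralized strategies have been constructed and justified under convexity assumptions on the social cost \cite{FHW,SS,WWX}.

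Indefinite weights were introduced into the backward theory by Sun, Wu and Xiong \cite{SWX}. Wang and Zhang \cite{WZ} then solved the indefinite LQ problem for a mean-field BSDE, assuming only that the mean-field cost is uniformly convex. Their work is our starting point. Once the running cost is not convex, it is unclear whether the mean-field problem still describes a population. To our knowledge, no limit theorem for controlled BSDEs is available in that situation.

We show that the expected limit theorem is false, and we find the correct one. The state of agent $i$ has martingale part $\sum_jZ^{ij}dW^j$. The integrands $Z^{ij}$ with $j\ne i$ are negligible in the uncontrolled system. A planner, however, can let all future controls depend on the noise of a single agent. A BSDE anticipates future controls, so the whole population then moves along a common martingale. This motion survives as $N\to\infty$. Our results are the following.

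(i) Suppose that the driver is Lipschitz, the costs are locally Lipschitz with quadratic growth, and the control set is compact. As in \cite{LT}, the data involve only the diagonal integrands $Z^{ii}$. The interaction may use the joint empirical law of states, diagonal integrands and controls. Then the centralized values converge to the value of a mean-field problem with a \emph{public signal}: an extra common Brownian motion which enters none of the data. The decentralized values converge to the value without signal. In both limit problems the agent carries an initial label. For terminal values that are Lipschitz functions of finitely many values of the noise, both limits have algebraic rates (Theorem \ref{th:main}). The two limits can differ (Example 5.1).

(ii) Under the same assumptions we determine when the signal is useless. In the penalized forward formulation, it is useless from every initial pair if and only if the classical value function is convex in the state. If this holds for arbitrarily large penalties, the two limits coincide (Theorem \ref{th:convex}).

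(iii) For the unconstrained LQ model of \cite{WZ}, with uniformly convex mean-field cost and no affine terms, we define a number $\pi_*$ from two Riccati equations. Large populations have uniformly convex costs, with a constant independent of $N$, if and only if $\pi_*>0$. In that case the mean-field optimal control is optimal for $N$ agents up to $O(1/N)$. If $\pi_*<0$, every large population has value $-\infty$, although the mean-field problem is uniquely solvable (Theorem \ref{th:LQ}).

The main step is to imitate an arbitrary centralized control by one representative agent. Several of its ingredients have precedents. Reproducing marginal laws with another process goes back to Gy\"ongy \cite{Gyongy}. Regularized Fokker--Planck equations are used for limit theory in \cite{Djete}, and \cite{Munoz} shadows the empirical measure of a forward system by a pathwise Fokker--Planck flow. Here the imitation must also keep the common martingale and reach a random target. We achieve this with a small reservoir of idle mass, which absorbs the sampling fluctuations. Orthogonal martingales are known from existence theory for controlled BSDEs \cite{BLRT}. The link between free martingale controls and convexity is known from games with incomplete information \cite{CR}. The penalized forward formulation comes from \cite{LZ,SWX,WZ}.

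Section 2 states the problems and the basic estimates. The limit theorem is proved in Section 3. Section 4 compares the two limit problems, Section 5 contains examples, and Section 6 concludes.

\section{Problem formulation and preliminaries}
Fix $T>0$ and let $\mathcal E=\R^n\times\R^n\times\R^m$, with points $\theta=(y,z,u)$. We write $\mathcal P_2$ for probability measures with finite second moment, $|\mu|_2^2$ for that moment, and $\cW$ for the $1$-Wasserstein distance. For a random variable $\xi$, a process $\varphi$ and a family $(\varphi^i)_{i\le N}$, put
\[
\|\xi\|^2=\E|\xi|^2,\qquad \|\varphi\|^2=\E\int_0^T|\varphi|^2dt,\qquad \|\varphi\|_N^2=\frac1N\sum_{i=1}^N\|\varphi^i\|^2 .
\]
For an array $Z=(Z^{ij})$ we use $|Z^i|^2=\sum_j|Z^{ij}|^2$. For a matrix function, $\Sigma\gg0$ means uniformly positive definite.

The data are a closed set $U\subset\R^m$ with a fixed point $u_*\in U$, Borel functions $f,L,g$, and an $\R^n$-valued functional $\zeta$ which is square integrable for the one-dimensional Wiener measure. Let $\ell$ be a constant.\\
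\textbf{Assumption $A1$:} The map $f:[0,T]\times\mathcal E\times\mathcal P_2(\mathcal E)\to\R^n$ satisfies $|f(t,0,\delta_0)|\le\ell$ and
\[
|f(t,\theta,\mu)-f(t,\theta',\mu')|\le\ell\big(|\theta-\theta'|+\cW(\mu,\mu')\big).
\]
\textbf{Assumption $A2$:} The map $L:[0,T]\times\mathcal E\times\mathcal P_2(\mathcal E)\to\R$ satisfies $|L(t,0,\delta_0)|\le\ell$ and
\[
|L(t,\theta,\mu)-L(t,\theta',\mu')|\le\ell\big(1+|\theta|+|\theta'|+|\mu|_2+|\mu'|_2\big)\big(|\theta-\theta'|+\cW(\mu,\mu')\big).
\]
The map $g:\R^n\times\mathcal P_2(\R^n)\to\R$ satisfies the same bounds.\\
\textbf{Assumption $A3$:} The set $U$ is compact.

The letters $K$ and $c$ denote positive constants which depend on the data, but not on $N$ or on the controls.

Let $N\ge2$ and let $W^1,\dots,W^N$ be independent real Brownian motions. Let $\mathcal U_N$ be the set of square integrable $U^N$-valued processes that are progressively measurable for their joint augmented filtration. The states satisfy
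\begin{equation}\label{eq:N}
dY^i=f(t,\Theta^i,\mu^N)dt+\sum_{j=1}^NZ^{ij}dW^j,\qquad Y^i(T)=\zeta(W^i),
\end{equation}
where $\Theta^i=(Y^i,Z^{ii},u^i)$ and $\mu^N(t)=\frac1N\sum_i\delta_{\Theta^i(t)}$. With $\nu^N=\frac1N\sum_i\delta_{Y^i(0)}$, the social cost is
\begin{equation}\label{eq:JN}
J_N(\zeta;u)=\frac1N\sum_{i=1}^N\E\Big[g(Y^i(0),\nu^N)+\int_0^TL(t,\Theta^i,\mu^N)dt\Big].
\end{equation}
\textbf{Problem (BN)}. Find $V_N=\inf_{u\in\mathcal U_N}J_N(\zeta;u)$.

A control is \emph{decentralized} if each $u^i$ is adapted to $W^i$ alone. The infimum over these controls is denoted by $V_N^d$.

For the limit problems, take independent real Brownian motions $W,W^0$ and an independent variable $\vartheta$, uniform on $(0,1)$. The label $\vartheta$ is known at time $0$. It reflects the planner's freedom to treat agents differently. Let $\mathcal U^s$ be the set of square integrable $U$-valued processes that are progressively measurable for the augmented filtration of $(\vartheta,W,W^0)$. Let $\mathcal U\subset\mathcal U^s$ consist of those adapted to $(\vartheta,W)$. Consider
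\begin{equation}\label{eq:MF}
dY=f(t,\Theta,\mu)dt+ZdW+Z^0dW^0,\qquad Y(T)=\zeta(W),
\end{equation}
where $\Theta=(Y,Z,u)$ and $\mu(t)=\mathrm{Law}(\Theta(t)\,|\,W^0)$. Conditioning on the whole path of $W^0$ or on its past gives the same measure. With $\nu=\mathrm{Law}(Y(0))$, put
\begin{equation}\label{eq:J}
J(\zeta;u)=\E\Big[g(Y(0),\nu)+\int_0^TL(t,\Theta,\mu)dt\Big].
\end{equation}
\textbf{Problem (BMF)}. Find $V=\inf_{u\in\mathcal U}J(\zeta;u)$.\\
\textbf{Problem (BPS)}. Find $V^s=\inf_{u\in\mathcal U^s}J(\zeta;u)$.

Here ``PS'' stands for public signal. For $u\in\mathcal U$ we have $Z^0=0$ and $\mu$ is deterministic. Thus Problem (BMF) is the classical control problem for a mean-field BSDE.

We shall often work with approximate solutions. A \emph{trajectory} consists of a control $u\in\mathcal U^s$ and an It\^o process $dY=b\,dt+ZdW+Z^0dW^0$, with $Y(0),b,Z,Z^0$ square integrable. Its \emph{cost} $\mathcal C$ is the right side of \eqref{eq:J}, and its \emph{defect} is
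\[
\dd=\|b-f(\cdot,\Theta,\mu)\|+\|Y(T)-\zeta(W)\|.
\]
Trajectories of $N$ agents are defined in the same way from \eqref{eq:N}--\eqref{eq:JN}, using $\|\cdot\|_N$.

\begin{lemma}\label{lem:stab}
Let Assumptions $A1$-$A2$ hold. For $u\in\mathcal U^s$, equation \eqref{eq:MF} has a unique square integrable solution $(Y_u,Z_u,Z^0_u)$, and
\[
\|Y_u(0)\|+\|Y_u\|+\|Z_u\|+\|Z^0_u\|\le K(1+\|u\|).
\]
Every trajectory with control $u$ satisfies
\begin{gather}
\|Y(0)-Y_u(0)\|+\|Y-Y_u\|+\|Z-Z_u\|+\|Z^0-Z^0_u\|\le K\dd,\label{eq:stab}\\
|\mathcal C-J(\zeta;u)|\le K(1+\|u\|+\dd)\dd.\label{eq:stabcost}
\end{gather}
The same statements hold for $N$ agents, with the norms $\|\cdot\|_N$.
\end{lemma}
\begin{proof}
If $\mu,\mu'$ are the conditional laws of $\Theta,\Theta'$ given $W^0$, then
\begin{equation}\label{eq:coupling}
\cW(\mu,\mu')^2\le\E\big[|\Theta-\Theta'|^2\,\big|\,W^0\big].
\end{equation}
Hence $\E|f(t,\Theta,\mu)-f(t,\Theta',\mu')|^2\le4\ell^2\E|\Theta-\Theta'|^2$, and the usual contraction argument gives existence and uniqueness. It\^o's formula for $e^{Kt}|Y-Y_u|^2$, with $K$ large, gives \eqref{eq:stab}. The a priori bound is \eqref{eq:stab} for the trajectory $Y\equiv0$. By Assumption $A2$, \eqref{eq:coupling} and the Cauchy--Schwarz inequality, the costs of two pairs $(Y(0),\Theta)$ and $(Y'(0),\Theta')$ differ by at most
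\begin{equation}\label{eq:costdiff}
K\big(1+\|Y(0)\|+\|Y'(0)\|+\|\Theta\|+\|\Theta'\|\big)\big(\|Y(0)-Y'(0)\|+\|\Theta-\Theta'\|\big).
\end{equation}
This yields \eqref{eq:stabcost}. For $N$ agents, replace the conditional expectation in \eqref{eq:coupling} by the average over $i$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let Assumptions $A1$ and $A3$ hold, and let $\E|\zeta(W)|^p<\infty$ for some $p\ge2$. There is $K_p$ such that for all $N$, $i\le N$ and $u\in\mathcal U_N$,
\[
\E\Big[\sup_t|Y^i|^p+\Big(\int_0^T\big(|Z^i|^2+|\mu^N|_2^2\big)dt\Big)^{p/2}\Big]\le K_p .
\]
\end{lemma}
\begin{proof}
We use the $L^p$ estimate of \cite{BDHPS}. For a Lipschitz BSDE whose driver is bounded by $\varphi(t)+\ell'(|y|+|z|)$, it reads
\[
\E\Big[\sup_t|Y|^p+\Big(\int_0^T|Z|^2dt\Big)^{p/2}\Big]\le K\,\E\Big[|Y(T)|^p+\Big(\int_0^T\varphi\,dt\Big)^p\Big].
\]
The constant depends only on $p,\ell',T$, and not on the dimensions. Applied to the vector $N^{-1/2}(Y^1,\dots,Y^N)$, with $\varphi$ constant, it bounds the term containing $\mu^N$. Then apply it to the $i$-th equation alone, with $\varphi=K(1+|\mu^N|_2)$.
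\end{proof}

The last lemma is an elementary variant of the estimates in \cite{FG}. It does not require identical distributions. Put $\gamma_0=1/(4n+2m+4)$.

\begin{lemma}\label{lem:emp}
Let $\theta_1,\dots,\theta_N$ be independent random points of $\mathcal E$, with empirical measure $\mu^N$ and average law $\mu\in\mathcal P_2(\mathcal E)$. Then $\E\,\cW(\mu^N,\mu)^2\le K|\mu|_2^2N^{-2\gamma_0}$.
\end{lemma}
\begin{proof}
By scaling, assume $|\mu|_2=1$. Let $D=2n+m$ and $R=N^{\gamma_0}$. Let $\pi$ send each point of norm at most $R$ to the center of its cube in a grid of side $1/R$, and all other points to $0$. The variable $\frac1N\sum_i|\theta_i|1_{\{|\theta_i|>R\}}$ has mean at most $1/R$ and variance at most $1/N$. Therefore
\[
\cW(\mu,\pi_\#\mu)^2+\E\,\cW(\mu^N,\pi_\#\mu^N)^2\le KR^{-2}.
\]
The map $\pi$ takes at most $KR^{2D}$ values, all of norm at most $KR$. The variances of their empirical frequencies sum to at most $1/N$. By the Cauchy--Schwarz inequality, $\E\,\cW(\pi_\#\mu^N,\pi_\#\mu)^2\le KR^{2D+2}/N=KR^{-2}$.
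\end{proof}

\section{The large-population limit}
Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumptions $A1$-$A3$ hold.
\begin{itemize}
\item[(i)] $\lim_{N\to\infty}V_N=V^s$.
\item[(ii)] If $\zeta(W)=\Psi(W(\tau_1),\dots,W(\tau_d))$ with $\Psi$ Lipschitz and $\tau_l\in(0,T]$, then
\[
-KN^{-\gamma_1}\le V_N-V^s\le KN^{-\gamma_0},\qquad \gamma_1=\frac1{2n+2d+12}.
\]
\item[(iii)] $|V_N^d-V|\le KN^{-\gamma_0}$.
\end{itemize}
In particular, $V_N^d-V_N\to V-V^s$. Decentralized controls are asymptotically optimal if and only if $V=V^s$.
\end{theorem}

We prove it by passing from each problem to the other.

\subsection{From the limit problems to $N$ agents}
The noise of one agent is enough to serve as the signal. Write $u\in\mathcal U^s$ as a functional $u(\vartheta,W,W^0)$. For independent uniform labels $\vartheta^1,\dots,\vartheta^{N-1}$, define $u^{[N]}$ by
\begin{equation}\label{eq:broadcast}
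u^i=u(\vartheta^i,W^i,W^N)\quad(i<N),\qquad u^N=u_* .
\end{equation}
For almost every value of the labels, $u^{[N]}$ belongs to $\mathcal U_N$. Let $\E_\vartheta$ denote the average over the labels.

\begin{proposition}\label{prop:up}
Let Assumptions $A1$-$A2$ hold. For every $u\in\mathcal U^s$,
\[
\big|\E_\vartheta J_N(\zeta;u^{[N]})-J(\zeta;u)\big|\le K(1+\|u\|^2)N^{-\gamma_0}.
\]
\end{proposition}
\begin{proof}
We build a trajectory of $N$ agents with control $u^{[N]}$. For $i<N$, let $(Y^i,Z^{ii},Z^{iN})$ be the solution of \eqref{eq:MF} evaluated at $(\vartheta^i,W^i,W^N)$. Its drift is $f(t,\Theta^i,\mu)$, with $\mu$ evaluated at $W^N$. Let $Y^N$ be the martingale with terminal value $\zeta(W^N)$, and let $Z^{NN}$ be its integrand. All other $Z^{ij}$ are zero.

With the labels random, $\Theta^1(t),\dots,\Theta^{N-1}(t)$ are conditionally independent given $W^N$, with law $\mu(t)$. Agent $N$ adds at most $(|\Theta^N|+|\mu|_2)/N$ to $\cW(\mu^N,\mu)$. The initial values are treated in the same way. Lemmas \ref{lem:stab} and \ref{lem:emp} give
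\[
\E_\vartheta\E\Big[\cW(\nu^N,\nu)^2+\int_0^T\cW(\mu^N,\mu)^2dt\Big]\le K(1+\|u\|^2)N^{-2\gamma_0}.
\]
By Assumption $A1$, the same bound holds for $\E_\vartheta\dd^2$, since agent $N$ contributes at most $K(1+\|u\|^2)/N$. By Assumption $A2$, replacing $(\mu^N,\nu^N)$ by $(\mu,\nu)$ in the cost shows that $|\E_\vartheta\mathcal C-J(\zeta;u)|\le K(1+\|u\|^2)N^{-\gamma_0}$. Now apply \eqref{eq:stabcost} for fixed labels and average.
\end{proof}

\subsection{From $N$ agents to Problem (BPS)}
The converse must handle every centralized control. No symmetry, independence or regularity of the control is available.

\begin{proposition}\label{prop:low}
Let Assumptions $A1$-$A3$ hold, let $\zeta$ be as in Theorem \ref{th:main}(ii), and put $\varepsilon=N^{-\gamma_1}$. For every $u\in\mathcal U_N$ there is $u'\in\mathcal U^s$ such that
\[
|J(\zeta;u')-J_N(\zeta;u)|\le K\varepsilon .
\]
Moreover, the flow $\mu^N$ of $u$ and the flow $\mu$ of $u'$ can be realized on one probability space so that $\E\int_0^T\cW(\mu^N,\mu)^2dt\le K\varepsilon^2$.
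\end{proposition}
\begin{proof}
Put $q=n+d$, $a=q+3$, $\delta=\varepsilon^2$ and $\jb x=(1+|x|^2)^{1/2}$. Let $e(t)=(1_{\{t<\tau_l\}})_{l\le d}$ and $H^i(t)=\int_0^te\,dW^i$. Then $\zeta(W^i)=\Psi(H^i(T))$.

\emph{Step 1: Reduction to step processes.}
Bounded adapted step processes are dense for the norm $(\E(\int_0^T|\cdot|^2dt)^{p/2})^{1/p}$. Take $p=4a$, and approximate the drifts, integrands and controls in \eqref{eq:N} by such processes. A Borel nearest-point map onto $U$ keeps the controls $U$-valued and at most doubles their error. Integrate forward from the same deterministic values $Y^i(0)$.

By the Burkholder--Davis--Gundy inequality, we obtain in this way a trajectory of $N$ agents with defect at most $\varepsilon$, whose triples are within $\varepsilon$ of the original ones in $\|\cdot\|_N$. By \eqref{eq:coupling} and \eqref{eq:costdiff}, it suffices to imitate this trajectory. We denote it again by $(Y^i,Z^{ij},u^i)$, with drifts $b^i$, and put $X^i=(Y^i,H^i)\in\R^q$. By Lemma \ref{lem:mom}, the approximation can be chosen so that
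\begin{equation}\label{eq:mom}
\max_i\E\Big[\sup_t\jb{X^i}^{4a}+\Big(\int_0^T\big(|b^i|^2+|Z^{ii}|^2\big)dt\Big)^2\Big]\le K .
\end{equation}

This trajectory is now fixed. Take a partition $0=t_0<\dots<t_{k_*}=T$ which contains the $\tau_l$ and all times at which the step processes change. Let $h_k=t_{k+1}-t_k$. A subscript $k$ denotes evaluation at $t_k$, and $\Delta_k$ denotes an increment over $[t_k,t_{k+1}]$. The symbol $o(1)$ refers to the mesh tending to zero, with $N$ and the trajectory fixed. The constants $K$ do not depend on the partition.

We generate all $N$ noises from $W^0$. Set $\beta^j(0)=0$ and, for $0\le s\le h_k$,
\[
\beta^j(t_k+s)-\beta^j(t_k)=\sqrt N\Big[W^0\Big(t_k+\frac{(j-1)h_k+s}N\Big)-W^0\Big(t_k+\frac{(j-1)h_k}N\Big)\Big].
\]
Then $\beta$ is an $N$-dimensional Brownian motion. Its path up to $t_k$ generates the same $\sigma$-field $\mathcal G_k$ as the path of $W^0$ up to $t_k$. From now on the $N$ agents are driven by $\beta$. Their increments are
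\[
\Delta_kX^i=\xi^i_k+\sigma^i_k\Delta_k\beta^i,\qquad
\xi^i_k=\Big(b^i_kh_k+\sum_{j\ne i}Z^{ij}_k\Delta_k\beta^j,\;0\Big),\qquad \sigma^i_k=(Z^{ii}_k,e_k).
\]

\emph{Step 2: The effect of replacing each agent's own noise.}
Let $\phi$ be a smooth probability density supported in the unit ball of $\R^q$, and let $\phi_\varepsilon=\varepsilon^{-q}\phi(\cdot/\varepsilon)$. Let $\mathcal N_k$ be the centered normal law of variance $h_k$. Define
\[
\rho_k(x)=\frac1N\sum_i\phi_\varepsilon(x-X^i_k),\qquad
\rho^\sharp_{k+1}(x)=\frac1N\sum_i\int_\R\phi_\varepsilon(x-X^i_k-\xi^i_k-\sigma^i_kv)\,\mathcal N_k(dv),
\]
and $\chi_{k+1}=\rho^\sharp_{k+1}-\rho_{k+1}$. The increment $\Delta_k\beta^i$ has law $\mathcal N_k$ and is independent of $(\mathcal G_k,\xi^i_k)$. Hence $\E[\chi_{k+1}|\mathcal G_k]=0$.

We measure these martingale differences in the weighted Sobolev space $\mathcal H$ with norm
\[
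|\psi|_{\mathcal H}^2=\sum_{j=0}^{\lfloor q/2\rfloor+1}\int_{\R^q}|\nabla^j\psi(x)|^2\jb x^{2a}dx .
\]
The Sobolev embedding on unit balls, the inequality $\jb{x+v}\le\sqrt2\jb x\jb v$ and scaling give
\begin{equation}\label{eq:H}
|\psi(x)|\le K\jb x^{-a}|\psi|_{\mathcal H},\qquad |\psi(\cdot-v)|_{\mathcal H}\le K\jb v^a|\psi|_{\mathcal H},\qquad |\nabla\phi_\varepsilon|_{\mathcal H}\le K\varepsilon^{-q-2}.
\end{equation}
Taylor's formula also gives $|\psi(\cdot-v)-\psi+v\cdot\nabla\psi|_{\mathcal H}\le K|v|^2\jb v^a|\nabla^2\psi|_{\mathcal H}$. Apply it to $\psi=\phi_\varepsilon(\cdot-X^i_k)$ in both $\rho^\sharp_{k+1}$ and $\rho_{k+1}$. The first order terms in $\xi^i_k$ cancel, so
\[
\chi_{k+1}=\frac1N\sum_i\sigma^i_k\cdot\nabla\phi_\varepsilon(\cdot-X^i_k)\,\Delta_k\beta^i+\mathcal R_k .
\]
The step processes are bounded. Thus $\E|\mathcal R_k|^2_{\mathcal H}\le K'h_k^2$, where $K'$ depends on $N$ and the trajectory but not on the partition. The $N$ leading terms are orthogonal in $L^2(\Omega;\mathcal H)$. By \eqref{eq:H} and \eqref{eq:mom}, for a sufficiently fine partition,
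\begin{equation}\label{eq:energy}
\sum_k\E|\chi_k|^2_{\mathcal H}\le\frac{K\varepsilon^{-2q-4}}{N^2}\sum_i\E\Big[\sup_t\jb{X^i}^{2a}\int_0^T(1+|Z^{ii}|^2)dt\Big]+o(1)\le\frac{K\varepsilon^{-2q-4}}N .
\end{equation}

\emph{Step 3: The reservoir.}
Let $w$ be the probability density proportional to $\jb x^{-a}$. It has a finite second moment. An idle agent keeps its $Y$-component fixed while its $H$-component follows the noise. Over one step, its density evolves by
\[
P_k\psi(x)=\int_\R\psi\big(x-(0,e_k)v\big)\,\mathcal N_k(dv).
\]
Put $w_0=w$ and $w_{k+1}=P_kw_k$. Define the reservoir by
\[
\eta_0=\delta w,\qquad \eta_{k+1}=P_k\eta_k+(1-\delta)\chi_{k+1}.
\]
Then $\eta_k$ is $\mathcal G_k$-measurable and $\int\eta_k\,dx=\delta$. The functions $p_k=(1-\delta)\rho_k+\eta_k$ satisfy the exact recursion
\begin{equation}\label{eq:rec}
p_{k+1}=(1-\delta)\rho^\sharp_{k+1}+P_k\eta_k .
\end{equation}
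Let $\kappa\ge1$ be the first $k$ for which $|\eta_k-\delta w_k|\le\delta w_k$ fails at some point, with $\kappa=\infty$ if there is none. This is a $(\mathcal G_k)$-stopping time, and $0\le\eta_k\le2\delta w_k$ for $k<\kappa$. We claim that
\begin{equation}\label{eq:fail}
\mathbb P(\kappa<\infty)\le K\varepsilon^4 .
\end{equation}

Take a Brownian motion $W'$ on an auxiliary space with expectation $\E'$. Put $\Xi_k=(0,\int_0^{t_k}e\,dW')$ and $\Xi_*=\max_k\jb{\Xi_k}^a$, so that $\E'\Xi_*^4\le K$. Then $w_k(x)=\E'w(x-\Xi_k)\ge c\jb x^{-a}$. Solving the recursion for $\eta_k$ gives
\[
\eta_k(x)-\delta w_k(x)=(1-\delta)\,\E'\big[\mathcal M_k(x-\Xi_k)\big],\qquad \mathcal M_k=\sum_{l=1}^k\chi_l(\cdot+\Xi_l).
\]
For each fixed path of $W'$, $\mathcal M$ is an $\mathcal H$-valued martingale. By \eqref{eq:H}, Jensen's inequality and Doob's inequality,
\[
\E\max_k\sup_x\frac{|\eta_k(x)-\delta w_k(x)|^2}{w_k(x)^2}\le K\,\E'\Big[\Xi_*^2\,\E\max_k|\mathcal M_k|^2_{\mathcal H}\Big]\le K\,\E'[\Xi_*^4]\sum_k\E|\chi_k|^2_{\mathcal H}.
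\]
Chebyshev's inequality and \eqref{eq:energy} give $\mathbb P(\kappa<\infty)\le K\varepsilon^{-2q-8}/N$. This is \eqref{eq:fail}, because $N=\varepsilon^{-2q-12}$.

\emph{Step 4: The representative agent.}
Split $\vartheta$ into a sequence of independent uniform variables, and use a fresh one for each draw below. We construct a process $X'=(Y',H')$. Draw $X'_0$ from the deterministic density $p_0$. At time $t_k$, if $k<\kappa$ and $X'_k=x$, draw $I_k\in\{0,1,\dots,N\}$ with probabilities
\[
\frac{\eta_k(x)}{p_k(x)}\quad\text{for }I_k=0,\qquad\frac{(1-\delta)\phi_\varepsilon(x-X^i_k)}{Np_k(x)}\quad\text{for }I_k=i\ge1 .
\]
If $k\ge\kappa$ or $p_k(x)=0$, put $I_k=0$. On $[t_k,t_{k+1})$ let
\[
dY'=b'dt+Z'dW+Z'^{\,0}dW^0,\qquad dH'=e\,dW,
\]
with the following coefficients and control.
\begin{itemize}
\item If $I_k=0$, then $b'=Z'=Z'^{\,0}=0$ and $u'=u_*$.
\item If $I_k=i\ge1$, then $(b',Z',u')=(b^i_k,Z^{ii}_k,u^i_k)$. On the $j$-th of the $N$ equal parts of the interval, $Z'^{\,0}=\sqrt NZ^{ij}_k1_{\{j\ne i\}}$.
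\end{itemize}
All these values are known at time $t_k$. So $u'\in\mathcal U^s$, and we have a trajectory. Its increment $\Delta_kX'$ is $\xi^i_k+\sigma^i_k\Delta_kW$ if $I_k=i\ge1$, and $(0,e_k)\Delta_kW$ if $I_k=0$.

On $\{k\le\kappa\}$, the conditional density of $X'_k$ given the whole path of $W^0$ is $p_k$. This holds for $k=0$. Suppose that it holds at some $k<\kappa$. Given $W^0$, the variable $X'_k$ then has subdensity $\frac{1-\delta}N\phi_\varepsilon(\cdot-X^i_k)$ on $\{I_k=i\}$, and subdensity $\eta_k$ on $\{I_k=0\}$. The increment $\Delta_kW$ is independent of $(W^0,X'_k,I_k)$. Hence $X'_{k+1}$ has conditional density $(1-\delta)\rho^\sharp_{k+1}+P_k\eta_k$, which equals $p_{k+1}$ by \eqref{eq:rec}.

\emph{Step 5: Comparison.}
Let $\iota_k=I_k$ if $I_k\ge1$. Otherwise draw $\iota_k$ independently and uniformly from $\{1,\dots,N\}$. By Step 4, $\iota_k$ is uniform given $W^0$. Put $\iota(t)=\iota_k$ on $[t_k,t_{k+1})$. Then $\Theta^{\iota(t)}(t)$ has conditional law $\mu^N(t)$ given $W^0$. With $\Theta'=(Y',Z',u')$, we claim that for a sufficiently fine partition
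\begin{equation}\label{eq:close}
\max_k\|X'_k-X^{\iota_k}_k\|+\|\Theta'-\Theta^\iota\|+\|b'-b^\iota\|\le K\varepsilon .
\end{equation}

The motion of $Y'$ and of the $Y^i$ within a step contributes $o(1)$, since their coefficients are bounded independently of the partition. On $\{I_k\ge1\}$ we have $|X'_k-X^{\iota_k}_k|\le\varepsilon$, and the drifts, diagonal integrands and controls agree. To treat $\{I_k=0\}$, put
\[
\Gamma=1+\frac1N\sum_i\Big[\sup_t|X^i|^2+\max_k\big(|\xi^i_k|^2+h_k|\sigma^i_k|^2\big)+\int_0^T\big(|b^i|^2+|Z^{ii}|^2\big)dt\Big].
\]
We have $\E\max_k|\xi^i_k|^4\le K'\sum_kh_k^2=o(1)$, so \eqref{eq:mom} gives $\E\Gamma^2\le K+o(1)$. Now condition on $W^0$.
\begin{itemize}
\item If $k<\kappa$, the event $\{I_k=0\}$ has probability $\delta$. The second moment of $X'_k$ on it is $\int|x|^2\eta_k\,dx\le K\delta$.
\item If $k\ge\kappa$, then \eqref{eq:rec} shows that $X'_\kappa$ has second moment at most $K\Gamma$. The agent is idle afterwards, so $X'_k$ also has second moment at most $K\Gamma$.
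\end{itemize}
On $\{I_k=0\}$ the index $\iota_k$ is drawn independently, and $U$ is bounded. These events therefore contribute to the square of each term in \eqref{eq:close} at most
\[
K\,\E\big[\Gamma(\delta+1_{\{\kappa<\infty\}})\big]\le K\big(\delta+\mathbb P(\kappa<\infty)^{1/2}\big)\le K\varepsilon^2 .
\]
This proves \eqref{eq:close}.

Let $\mu'$ be the conditional law of $\Theta'$ given $W^0$. Since $\iota$ is conditionally uniform, Step 1 gives $\|b^\iota-f(\cdot,\Theta^\iota,\mu^N)\|\le\varepsilon$. By \eqref{eq:close} and \eqref{eq:coupling}, it follows that $\|b'-f(\cdot,\Theta',\mu')\|\le K\varepsilon$. In the same way, \eqref{eq:close} at $k=k_*$ gives $\|Y'(T)-\Psi(H'(T))\|\le K\varepsilon$. At $k=0$ it gives $\|H'(0)\|\le K\varepsilon$. Since $\zeta(W)=\Psi(H'(T)-H'(0))$, our trajectory has defect at most $K\varepsilon$.

By Lemma \ref{lem:stab} and \eqref{eq:close}, the solution of \eqref{eq:MF} with control $u'$ has its initial value and its triple within $K\varepsilon$ of $(Y^{\iota_0}(0),\Theta^\iota)$. The cost of this last pair is exactly the cost of the $N$-agent trajectory. Both assertions now follow from \eqref{eq:costdiff} and \eqref{eq:coupling}, neither of which requires adaptedness.
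\end{proof}

\subsection{Convergence of the values}
\begin{proof}[Proof of Theorem \ref{th:main}]
Since $U$ is compact, Proposition \ref{prop:up} gives $V_N\le V^s+KN^{-\gamma_0}$. Proposition \ref{prop:low} gives the lower bound in (ii).

Functionals of the form used in (ii) are dense in $L^2$ of the Wiener measure. By \eqref{eq:stabcost}, replacing $\zeta$ by $\zeta'$ with $\|\zeta-\zeta'\|\le1$ changes $V_N$ and $V^s$ by at most $K\|\zeta-\zeta'\|$, uniformly in $N$. Thus (ii) implies (i).

For (iii), let $u\in\mathcal U$ and take $u^i=u(\vartheta^i,W^i)$ for all $i\le N$. For fixed labels this control is decentralized. The proof of Proposition \ref{prop:up} gives $V_N^d\le V+KN^{-\gamma_0}$.

Conversely, let $(u^i(W^i))_{i\le N}$ be decentralized. Put $I=\lceil N\vartheta\rceil$ and $u=u^I(W)\in\mathcal U$. Equation \eqref{eq:MF} can be solved in the filtration of $(I,W)$, so by uniqueness its solution is a functional of $(I,W)$. Evaluate this functional at $(i,W^i)$ for $i\le N$. We obtain a trajectory of $N$ agents with the given control, whose triples $\Theta^i(t)$ are independent with average law $\mu(t)$, and for which $\nu^N=\nu$. By Lemma \ref{lem:emp}, its defect and $|\mathcal C-J(\zeta;u)|$ are at most $KN^{-\gamma_0}$. Then \eqref{eq:stabcost} gives $V\le V_N^d+KN^{-\gamma_0}$.
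\end{proof}

\begin{remark}
The proof shows that controls of the form \eqref{eq:broadcast}, with suitable deterministic labels, are asymptotically optimal among all centralized controls. Each agent needs to observe only its own noise and that of one distinguished agent.
\end{remark}

\section{Validity of the classical mean-field problem}
By Theorem \ref{th:main}, Problem (BMF) gives the limit of the centralized values exactly when $V=V^s$. We now relate this equality to convexity, and then treat the unconstrained LQ case.

\subsection{Connections with forward problems}
Let $\mathcal X_t$ be the space of square integrable $\R^n$-valued functions of $\vartheta$ and $W|_{[0,t]}$. For $\xi\in\mathcal X_t$, consider on $[t,T]$ the forward system
\[
dY=f(s,\Theta,\mu)ds+ZdW+Z^0dW^0,\qquad Y(t)=\xi .
\]
The controls are now $u\in\mathcal U^s$ and the square integrable adapted processes $Z,Z^0$. The cost is
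\[
\E\int_t^TL(s,\Theta,\mu)ds+\lambda\|Y(T)-\zeta(W)\|^2 .
\]
Let $\mathcal V^s_\lambda(t,\xi)$ be its infimum. Let $\mathcal V_\lambda(t,\xi)$ be the infimum over controls \emph{without signal}, meaning that $Z^0=0$ and $(u,Z)$ is adapted to $(\vartheta,W)$.

Under Assumptions $A1$-$A3$, Lemma \ref{lem:stab} on $[t,T]$ shows that the expected running cost is at least $-\lambda_0(1+\|Y(T)-\zeta(W)\|^2)$ for some constant $\lambda_0$. For $\lambda>\lambda_0$, both values are therefore bounded below. The control $(u_*,0,0)$ bounds them above by $K_\lambda(1+\|\xi\|^2)$.

\begin{theorem}\label{th:convex}
Let Assumptions $A1$-$A3$ hold and let $\lambda>\lambda_0$. Then $\mathcal V^s_\lambda(t,\xi)=\mathcal V_\lambda(t,\xi)$ for all $t$ and $\xi\in\mathcal X_t$ if and only if $\mathcal V_\lambda(t,\cdot)$ is convex on $\mathcal X_t$ for every $t$. If this holds along a sequence $\lambda\to\infty$, then $\lim_NV_N=V$.
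\end{theorem}
\begin{proof}
Suppose that the values agree. Convexity is clear at $t=T$. Let $t<T$ and $\xi_1,\xi_2\in\mathcal X_t$, and fix a control without signal for each $\xi_l$. Write
\[
\mathrm{sign}\big(W^0(t+h)-W^0(t)\big)=\int_t^{t+h}\varsigma\,dW^0 .
\]
Start from $(\xi_1+\xi_2)/2$, and use $u=u_*$, $Z=0$ and $Z^0=\varsigma(\xi_1-\xi_2)/2$ on $[t,t+h]$. Afterwards use the first or the second control, according to the sign. Up to an error which vanishes in $L^2$ as $h\to0$, the state at time $t+h$ is $\xi_1$ or $\xi_2$, respectively. By Gronwall's inequality and \eqref{eq:costdiff}, the cost tends to the average of the two costs. So $\mathcal V_\lambda(t,\cdot)$ is midpoint convex. Being locally bounded, it is convex.

Conversely, let every $\mathcal V_\lambda(s,\cdot)$ be convex, and hence continuous. The cost is continuous in $(u,Z,Z^0)$, so it suffices to bound it below for bounded step controls on a partition $t=t_0<\dots<t_{k_*}=T$. Omit the term $Z^0dW^0$ within each step, and add instead the jump $Z^0(t_k)\Delta_kW^0$ at time $t_{k+1}$. As the partition is refined, this changes the cost by $o(1)$.

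For a fixed path of $W^0$, the modified state $Y(t_k)$ belongs to $\mathcal X_{t_k}$, and the control on $[t_k,t_{k+1})$ is without signal. By concatenation of controls,
\[
\mathcal V_\lambda(t_k,Y(t_k))\le\E\Big[\int_{t_k}^{t_{k+1}}L\,ds\,\Big|\,W^0\Big]+\mathcal V_\lambda\big(t_{k+1},Y(t_{k+1}-)\big).
\]
The elements $Y(t_{k+1}-)$ and $Z^0(t_k)$ of $\mathcal X_{t_{k+1}}$ depend on $W^0$ only up to time $t_k$. Jensen's inequality in $\Delta_kW^0$ therefore gives
\[
\E\,\mathcal V_\lambda\big(t_{k+1},Y(t_{k+1}-)\big)\le\E\,\mathcal V_\lambda\big(t_{k+1},Y(t_{k+1})\big).
\]
Summing over $k$ shows that the modified cost is at least $\mathcal V_\lambda(t,\xi)$. Hence $\mathcal V^s_\lambda=\mathcal V_\lambda$.

Finally, put $V^s_{(\lambda)}=\inf_{\xi\in\mathcal X_0}\{\E g(\xi,\mathrm{Law}\,\xi)+\mathcal V^s_\lambda(0,\xi)\}$. Solutions of \eqref{eq:MF} are admissible in this problem, so $V^s_{(\lambda)}\le V^s$. By \eqref{eq:stabcost},
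\[
V^s_{(\lambda)}\ge V^s+\inf_{\dd\ge0}\big[\lambda\dd^2-K(1+\dd)\dd\big].
\]
Thus $V^s_{(\lambda)}\to V^s$ as $\lambda\to\infty$. The same argument without signal recovers $V$. So $V^s=V$, and Theorem \ref{th:main} applies.
\end{proof}

\subsection{The LQ case and Riccati equations}
We now drop Assumption $A3$ and take $U=\R^m$, $u_*=0$. Write $\bv=(z,u)$ and $\mathcal D=(I,0)$, so that $\mathcal D\bv=z$. Let a bar denote the mean under $\mu$ or $\nu$. We consider
\[
f=Ay+\widehat A\bar y+\mathcal B\bv+\widehat{\mathcal B}\bar\bv,\qquad
L=\ip{M\theta}\theta+\ip{\widehat M\bar\theta}{\bar\theta},\qquad
g=\ip{Gy}y+\ip{\widehat G\bar y}{\bar y},
\]
where
\[
M=\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix},\qquad \widehat M=\begin{pmatrix}\widehat Q&\widehat S\\\widehat S^\top&\widehat R\end{pmatrix}.
\]
The coefficients are bounded and deterministic. The matrices $M,\widehat M,G,\widehat G$ are symmetric and may be indefinite. A tilde denotes a sum, as in $\widetilde A=A+\widehat A$. Up to a factor $\frac12$, this is the model of \cite{WZ} without affine terms. It satisfies Assumptions $A1$-$A2$. We impose the uniform convexity condition of \cite{WZ}, with label-dependent controls included.\\
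\textbf{Assumption $A4$:} For some $\alpha>0$, $J(0;u)\ge\alpha\|u\|^2$ for all $u\in\mathcal U$.

The Riccati equations of the penalized forward problem are
\begin{equation}\label{eq:Ric}
\left\{\begin{aligned}
&\dot\Pi_\lambda+\Pi_\lambda A+A^\top\Pi_\lambda+Q-(\Pi_\lambda\mathcal B+S)\Sigma^{-1}(\Pi_\lambda\mathcal B+S)^\top=0,\\
&\dot{\widetilde\Pi}_\lambda+\widetilde\Pi_\lambda\widetilde A+\widetilde A^\top\widetilde\Pi_\lambda+\widetilde Q-(\widetilde\Pi_\lambda\widetilde{\mathcal B}+\widetilde S)\widetilde\Sigma^{-1}(\widetilde\Pi_\lambda\widetilde{\mathcal B}+\widetilde S)^\top=0,\\
&\Pi_\lambda(T)=\widetilde\Pi_\lambda(T)=\lambda I,
\end{aligned}\right.
\end{equation}
where $\Sigma=R+\mathcal D^\top\Pi_\lambda\mathcal D$ and $\widetilde\Sigma=\widetilde R+\mathcal D^\top\Pi_\lambda\mathcal D$.

Call a trajectory \emph{free} if $b=f(t,\Theta,\mu)$, with no condition on $Y(T)$. For such a trajectory write $\bar\varphi=\E[\varphi|W^0]$ and $\check\varphi=\varphi-\bar\varphi$, and put
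\[
r=\check\bv+\Sigma^{-1}(\Pi_\lambda\mathcal B+S)^\top\check Y,\qquad
\widetilde r=\bar\bv+\widetilde\Sigma^{-1}(\widetilde\Pi_\lambda\widetilde{\mathcal B}+\widetilde S)^\top\bar Y .
\]
The solvability assertion in the next lemma follows the argument of \cite{WZ}. What matters for us is the last line of \eqref{eq:squares}.

\begin{lemma}\label{lem:Ric}
Let Assumption $A4$ hold. There is $\lambda_1>0$ such that, for $\lambda\ge\lambda_1$, system \eqref{eq:Ric} has a solution on $[0,T]$ with
\[
\Sigma\gg0,\qquad\widetilde\Sigma\gg0,\qquad G+\Pi_\lambda(0)>0,\qquad\widetilde G+\widetilde\Pi_\lambda(0)>0 .
\]
Every free trajectory satisfies
\begin{equation}\label{eq:squares}
\begin{aligned}
\mathcal C+\lambda\|Y(T)\|^2={}&\E\ip{(G+\Pi_\lambda(0))\check Y(0)}{\check Y(0)}+\ip{(\widetilde G+\widetilde\Pi_\lambda(0))\bar Y(0)}{\bar Y(0)}\\
&+\E\int_0^T\big[\ip{\Sigma r}r+\ip{\widetilde\Sigma\widetilde r}{\widetilde r}\big]dt\\
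&+\E\int_0^T\big[\ip{\Pi_\lambda\check Z^0}{\check Z^0}+\ip{\widetilde\Pi_\lambda\bar Z^0}{\bar Z^0}\big]dt
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:fwd}
\|u\|^2\le K_\lambda\big(\|Y(0)\|^2+\|r\|^2+\|\widetilde r\|^2+\|Z^0\|^2\big).
\end{equation}
For any $Y(0)$ and $Z^0$ there is a free trajectory with $r=\widetilde r=0$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:stab} with $\zeta=0$. By scaling, the additive constants $1$ may be dropped. A free trajectory has $\dd=\|Y(T)\|$, so
\begin{equation}\label{eq:hom}
|\mathcal C-J(0;u)|\le K(\|u\|+\dd)\dd,\qquad\|Y(0)\|+\|Z\|+\|Z^0\|\le K(\|u\|+\dd).
\end{equation}
By Assumption $A4$ and Young's inequality, there are $c,\lambda_1>0$ such that
\begin{equation}\label{eq:coercive}
\mathcal C+\lambda\|Y(T)\|^2\ge c\big(\|Y(0)\|^2+\|\bv\|^2+\|Z^0\|^2\big),\qquad\lambda\ge\lambda_1,
\end{equation}
for all free trajectories without signal.

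In particular, the forward mean-field LQ problem with control $\bv$, zero initial state and terminal weight $\lambda I$ has a uniformly convex cost. Sun \cite{Sun} proved that uniform convexity of such a cost is equivalent to the solvability of its two Riccati equations with uniformly positive control weights. Here these equations are \eqref{eq:Ric}, and the weights are $\Sigma,\widetilde\Sigma$.

Along a free trajectory,
\[
d\bar Y=(\widetilde A\bar Y+\widetilde{\mathcal B}\bar\bv)dt+\bar Z^0dW^0,\qquad d\check Y=(A\check Y+\mathcal B\check\bv)dt+ZdW+\check Z^0dW^0 .
\]
Apply It\^o's formula to $\ip{\Pi_\lambda\check Y}{\check Y}+\ip{\widetilde\Pi_\lambda\bar Y}{\bar Y}$, use $\E\ip{\Pi_\lambda Z}Z=\E\ip{\Pi_\lambda\check Z}{\check Z}+\E\ip{\Pi_\lambda\bar Z}{\bar Z}$, and complete the squares. This gives \eqref{eq:squares}.

Expressing $\bv$ through $r,\widetilde r,\check Y,\bar Y$ turns the dynamics into a linear forward equation with inputs $Y(0),r,\widetilde r,Z^0$. This proves the last assertion, and Gronwall's inequality gives \eqref{eq:fwd}. Finally, take $Z^0=0$, $r=\widetilde r=0$ and an arbitrary $Y(0)\in\mathcal X_0$. Comparing \eqref{eq:squares} with \eqref{eq:coercive} gives the two inequalities at time $0$.
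\end{proof}

Define
\[
\pi_*=\sup_{\lambda\ge\lambda_1}\ \min_{t\in[0,T],\,|x|=1}\ \min\big\{\ip{\Pi_\lambda(t)x}x,\ip{\widetilde\Pi_\lambda(t)x}x\big\}\in(-\infty,\infty].
\]

\begin{theorem}\label{th:LQ}
In the LQ case, let Assumption $A4$ hold. Then Problem (BMF) has a unique optimal control $u^*$, which is a functional of $W$ alone. The following statements are equivalent.
\begin{itemize}
\item[(1)] There is $\alpha'>0$ such that $J_N(0;u)\ge\alpha'\|u\|_N^2$ for all large $N$ and all $u\in\mathcal U_N$.
\item[(2)] There is $\alpha'>0$ such that $J(0;u)\ge\alpha'\|u\|^2$ for all $u\in\mathcal U^s$.
\item[(3)] $\pi_*>0$.
\end{itemize}
If they hold, then $V^s=V$, and for all large $N$ the control $\mathbf u^*=(u^*(W^i))_{i\le N}$ satisfies
\[
J_N(\zeta;\mathbf u^*)-V_N\le K/N,\qquad|V_N-V|\le KN^{-1/2}.
\]
If $\pi_*<0$, then $V^s=-\infty$, and $V_N=-\infty$ for all large $N$.
\end{theorem}
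\begin{proof}
The functional $J(\zeta;\cdot)$ is continuous, quadratic and uniformly convex on $\mathcal U$, so it has a unique minimizer. For $u\in\mathcal U^s$ put $u_1=\E[u|W]$. By linearity, the state of $u_1$ is the conditional expectation given $W$ of the state of $u$. The cross terms in the cost therefore vanish, and
\begin{equation}\label{eq:orth}
J(\zeta;u)=J(\zeta;u_1)+J(0;u-u_1).
\end{equation}
Thus $u^*$ depends only on $W$. The same identity shows that (2) implies $V^s=V$.

\emph{(1) implies (2).} Apply (1) to $u^{[N]}$ and average over the labels. Since $\E_\vartheta\|u^{[N]}\|_N^2=(1-\frac1N)\|u\|^2$, Proposition \ref{prop:up} gives (2) as $N\to\infty$.

\emph{(2) implies (3).} By (2) and \eqref{eq:hom}, inequality \eqref{eq:coercive} holds for all free trajectories, with some $c>0$ and some large $\lambda$. Take $Y(0)=0$ and $r=\widetilde r=0$ in \eqref{eq:squares}. Deterministic choices $Z^0=z(t)$ give $\widetilde\Pi_\lambda\ge cI$. The choices $Z^0=z(t)\,\mathrm{sign}(\vartheta-\frac12)$ give $\Pi_\lambda\ge cI$.

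\emph{(3) implies (1).} Fix $\lambda\ge\lambda_1$ with $\Pi_\lambda,\widetilde\Pi_\lambda\ge cI$, and let $(Y,Z)$ solve \eqref{eq:N} with $\zeta=0$. For $N$ agents, let a bar denote the average over $i$ and a check the deviation from it. Define $r^i,\widetilde r$ accordingly, with $\bv^i=(Z^{ii},u^i)$. Apply It\^o's formula to $\frac1N\sum_i\ip{\Pi_\lambda\check Y^i}{\check Y^i}+\ip{\widetilde\Pi_\lambda\bar Y}{\bar Y}$. With $m^j(Z)=\frac1N\sum_iZ^{ij}$, the second order term is
\begin{align*}
\mathcal Q(Z)&=\sum_j\Big[\frac1N\sum_i\ip{\Pi_\lambda(Z^{ij}-m^j)}{Z^{ij}-m^j}+\ip{\widetilde\Pi_\lambda m^j}{m^j}\Big]\\
&=\frac1N\sum_{i,j}\ip{\Pi_\lambda Z^{ij}}{Z^{ij}}+\sum_j\ip{(\widetilde\Pi_\lambda-\Pi_\lambda)m^j}{m^j}.
\end{align*}
Put $|Z|_N^2=\frac1N\sum_{i,j}|Z^{ij}|^2$, and let $Z^o$ be the array $Z$ with its diagonal set to zero. The first expression gives $\mathcal Q(Z^o)\ge c|Z^o|_N^2$. Moreover, $m^j(Z)=m^j(Z^o)+Z^{jj}/N$, with
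\[
\sum_j|m^j(Z^o)|^2\le|Z|_N^2,\qquad\sum_j|Z^{jj}/N|^2\le|Z|_N^2/N .
\]
The second expression therefore yields
\[
\mathcal Q(Z)\ge\frac1N\sum_i\ip{\Pi_\lambda Z^{ii}}{Z^{ii}}+c|Z^o|_N^2-KN^{-1/2}|Z|_N^2 .
\]
Completing the squares as in \eqref{eq:squares}, we get
\[
J_N(0;u)\ge c\big(\|Y(0)\|_N^2+\|r\|_N^2+\|\widetilde r\|^2+\|Z^o\|_N^2\big)-KN^{-1/2}\|Z\|_N^2 .
\]
The Gronwall argument for \eqref{eq:fwd} bounds the bracket below by $c\|u\|_N^2$, with $c$ independent of $N$. Lemma \ref{lem:stab} gives $\|Z\|_N\le K\|u\|_N$. This proves (1).

\emph{The error bounds.} Let $\Theta^*$ be the optimal triple, and write $F=(F_y,F_{\bv})=M\Theta^*+\widehat M\E\Theta^*$. The first order condition \cite[Theorem 2.1]{WZ} provides square integrable $W$-adapted processes $X,\Lambda$ with
\begin{gather*}
dX=-(A^\top X+\widehat A^\top\E X+F_y)dt+\Lambda\,dW,\qquad X(0)=-\widetilde GY^*(0),\\
\mathcal B^\top X+\widehat{\mathcal B}^\top\E X+\mathcal D^\top\Lambda+F_{\bv}=0 .
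\end{gather*}
Let $\Theta^{*i},X^i,F^i$ be the copies driven by $W^i$. Their averages over $i$ are within $KN^{-1/2}$ of their expectations in $L^2$. The copies thus form a trajectory with defect at most $KN^{-1/2}$. By Lemma \ref{lem:stab}, the state of $\mathbf u^*$ is within $KN^{-1/2}$ of them, and $|J_N(\zeta;\mathbf u^*)-V|\le KN^{-1/2}$.

Let $u\in\mathcal U_N$, and let $\Theta^i$ be its triples for $\zeta=0$. Write
\[
J_N(\zeta;\mathbf u^*+u)=J_N(\zeta;\mathbf u^*)+2\mathcal L(u)+J_N(0;u).
\]
Up to an error of at most $KN^{-1/2}\|u\|_N$, the linear term $\mathcal L(u)$ equals
\[
\frac1N\sum_i\E\Big[-\ip{X^i(0)}{Y^i(0)}+\int_0^T\ip{F^i}{\Theta^i}dt\Big]=\E\int_0^T\ip{\bar X-\E X}{\widehat A\bar Y+\widehat{\mathcal B}\bar\bv}dt .
\]
The identity follows from It\^o's formula for $\ip{X^i}{Y^i}$. Hence $|\mathcal L(u)|\le KN^{-1/2}\|u\|_N$. Together with (1), this gives $J_N(\zeta;\mathbf u^*+u)\ge J_N(\zeta;\mathbf u^*)-K/N$, and both bounds follow.

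\emph{The case $\pi_*<0$.} For each $\lambda\ge\lambda_1$ there are a unit vector $x$ and an interval, of length $h>0$ say, on which $\ip{\widetilde\Pi_\lambda x}x\le\pi_*/2$ or on which $\ip{\Pi_\lambda x}x\le\pi_*/2$. On that interval take $Z^0=h^{-1/2}x$ in the first case and $Z^0=h^{-1/2}x\,\mathrm{sign}(\vartheta-\frac12)$ in the second. Elsewhere take $Z^0=0$. The free trajectory with $Y(0)=0$ and $r=\widetilde r=0$ then satisfies
\[
\|Z^0\|=1,\qquad\mathcal C+\lambda\dd^2\le\pi_*/2,\qquad\text{where }\dd=\|Y(T)\| .
\]
Apply \eqref{eq:squares} and \eqref{eq:fwd} to this trajectory, with $\lambda_1$ in place of $\lambda$. We find $0\ge\mathcal C+\lambda_1\dd^2\ge c\|u\|^2-K$, so $\|u\|$ is bounded independently of $\lambda$. By \eqref{eq:hom},
\[
J(0;u)\le\pi_*/2-\lambda\dd^2+K(1+\dd)\dd,
\]
which is negative for large $\lambda$. By Proposition \ref{prop:up}, for every large $N$ some control in $\mathcal U_N$ has $J_N(0;\cdot)<0$. Multiplying these controls by large scalars gives $V^s=-\infty$ and $V_N=-\infty$.
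\end{proof}

\begin{remark}
The equivalent cost functionals used in \cite{SWX,WZ} reduce the mean-field problem to the case $G=\widetilde G=0$, $Q=\widetilde Q=0$. They are in general not equivalent for $N$ agents, because It\^o's formula also produces terms in $Z^{ij}$, $j\ne i$. The number $\pi_*$ must therefore be computed from the original weights.
\end{remark}

\section{Examples}
In both examples $n=m=1$ and $f=u$, and the cost does not involve $Z$. The failure of the classical approximation is therefore not caused by our convention about the diagonal integrands.

\textbf{Example 5.1} Let $T=1$, $U=[-1,1]$ and $\zeta=0$. Take $g=|y|$ and $L=-|\bar y|$, where $\bar y$ is the mean of the first component under $\mu$. Assumptions $A1$-$A3$ hold.

Without signal, the function $y(t)=\E Y(t)$ is $1$-Lipschitz and $y(1)=0$. With $s=|y(0)|\le1$, we have $|y(t)|\le\min\{s+t,1-t\}$. Hence
\[
J(0;u)\ge s-\frac12+\frac{(1-s)^2}4\ge-\frac14 .
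\]
Equality holds for $u=1$ on $[0,\frac12)$ and $u=-1$ on $[\frac12,1]$. So $V=-\frac14$.

With or without signal, $|Y(t)|\le1-t$, so the cost is at least $-\frac12$. Take $u=0$ on $[0,h)$ and $u=\mathrm{sign}\,W^0(h)$ on $[h,1]$. Then $Y(0)=0$ and $|\E[Y(t)|W^0]|=1-t$ for $t\ge h$. Letting $h\to0$ gives $V^s=-\frac12$. The same argument applies to $N$ agents who all use $\mathrm{sign}\,W^N(h)$. Therefore
\[
V_N=V^s=-\frac12\quad\text{for every }N,\qquad\lim_{N\to\infty}V_N^d=V=-\frac14 .
\]
In particular, the limit cannot be reached by a lottery over classical mean-field controls, since any such lottery costs at least $V$.

\textbf{Example 5.2} Let $T=3\pi/4$ and $U=\R$. Take $g=2y^2$ and $L=u^2-\bar y^2$, with any square integrable $\zeta$.

We first check Assumption $A4$. Put $P(t)=\omega\cot(\omega(T-t)+\omega-1)$. Choose $\omega>1$ so close to $1$ that $P$ is finite on $[0,T]$ and $P(0)\ge-2$. We have $\dot P=\omega^2+P^2$. For $u\in\mathcal U$ and zero terminal value, the mean $y=\E Y$ satisfies
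\[
\int_0^T(\dot y^2-\omega^2y^2)dt=P(0)y(0)^2+\int_0^T(\dot y+Py)^2dt\ge-2y(0)^2 .
\]
Thus $\omega^2\int_0^Ty^2dt\le\|u\|^2+2\|Y(0)\|^2$, and $J(0;u)\ge(1-\omega^{-2})\|u\|^2$. So the mean-field problem is uniformly convex and has a unique optimal control.

The solutions of \eqref{eq:Ric} are
\[
\Pi_\lambda(t)=\frac1{\lambda^{-1}+T-t},\qquad\widetilde\Pi_\lambda(t)=\cot\big(T-t+\operatorname{arccot}\lambda\big).
\]
For $\lambda\ge\lambda_1$ we have $\widetilde\Pi_\lambda(0)<\cot(3\pi/4)=-1$, so $\pi_*\le-1$. By Theorem \ref{th:LQ}, $V_N=-\infty$ for all large $N$.

\section{Conclusion}
Under Assumptions $A1$-$A3$, a large population of controlled BSDEs has two limits. The classical mean-field problem describes decentralized control. Centralized control is described by the same problem with one public Brownian signal, and its value can be strictly smaller. In the indefinite LQ case, uniform convexity of the mean-field cost does not ensure that the population problem is finite. The condition $\pi_*>0$ is exactly what must be added for uniform convexity to pass to large populations with a constant independent of $N$.

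Some questions remain open. We do not claim that the exponents $\gamma_0,\gamma_1$ are optimal. The nonlinear limit theorem is proved for compact control sets and for data which do not involve the off-diagonal integrands. In the LQ case, we have not determined the behavior of $V_N$ at the threshold $\pi_*=0$.

\end{document}
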